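# How Far Must the Rabbit Run on a Cycle Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hunter vs. Rabbit game on a cycle with $N$ vertices, the rabbit can hold the probability of capture within $N$ rounds down to order $1/\log N$, and no lower. The Cauchy-type random walks known to achieve this have mean jump length of order $\log N$. We ask how much of this movement is needed. Let $p$ be the least capture probability, against the best hunter, of a rabbit with mean jump length at most $L\ge1$. For symmetric random walks, $p$ has order $1/\min\{L,\log N\}$. For arbitrary random walks it has order $1/\min\{L^{3/2},\log N\}$. For arbitrary strategies and $L\ge23$ it is $(\log N)^{-1+e^{-\Theta(L)}}$ up to constant factors. The mean jump length needed to reach order $1/\log N$ is therefore of order $\log N$, $(\log N)^{2/3}$ and $\log\log\log N$ in the three cases.

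## 1 Introduction

A hunter and a rabbit occupy vertices of a graph and cannot see each other. In each round the hunter crosses at most one edge, while the rabbit jumps wherever it likes. Both may randomize, and the game ends when they share a vertex.

A continuous relative is the Princess vs. Monster game of Isaacs [9], studied by Gal [7]. On graphs, the first bounds came from the random walk estimates of Aleliunas et al. [2]. Adler et al. [1] proved that on the cycle with $N$ vertices the optimal expected capture time has order $N\log N$, and the optimal probability of capture within $N$ rounds has order $1/\log N$. Babichenko et al. [3] connected the optimal strategies with Kakeya sets and the Cauchy process.

Ikeda, Fukai and Mizoguchi [8] studied rabbits that perform a symmetric, strongly aperiodic random walk with characteristic function $1-c_*|\theta|^\beta+O(|\theta|^{\beta+\varepsilon})$. They obtained the order $1/\log N$ for $\beta=1$, which corresponds to Cauchy tails. Like the rabbits of [1, 3], such a walk travels a mean distance of order $\log N$ per round along the cycle.

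In this paper we determine how far this cost can be reduced, with lower bounds and constructions. For symmetric walks no reduction in order is possible. Without symmetry the cost drops to $(\log N)^{2/3}$, and the lightest possible tail is a factor $(\log k)^{1/3}$ below the Cauchy tail. Without independence of the steps it drops to $\log\log\log N$. Even a rabbit with a sufficiently large constant mean speed escapes for $N$ rounds with probability tending to one, which no random walk of bounded mean speed does. To our knowledge these trade-offs have not been determined before.

We borrow several ideas. The hunter with a random speed and the second moment bound come from [1, 3], and Proposition 2 is the first entrance argument of [8, Proposition 3]. Turning a direction slowly from scale to scale is familiar from Kakeya constructions [12]. Proposition 5 adapts the spread argument of Paterson et al. [13, Lemma 5.10] for the overhang problem; see also [6]. We also use multiplicative cascades [11], the flatness numbers of Dorronsoro [5] and Jones [10], a discrete Tanaka formula, and Bishop's upcrossing inequality [4].

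## 2 Statements of Results

Throughout, $N\ge3$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

A *hunter's path* is a sequence of integers $y_n$ with $|y_{n+1}-y_n|\le1$. A *rabbit* is a random sequence of integers $S_0=0$, $S_n=X_1+\dots+X_n$. Its position is $\mathcal R_n=(X_0+S_n \bmod N)$, where $X_0$ is uniform on $\{0,\dots,N-1\}$ and independent of $S$. We number the rounds from $0$ and put
$$P_N(S)=\max_y\,P\Big(\bigcup_{n=0}^{N-1}\{\mathcal R_n=(y_n \bmod N)\}\Big).$$
Thus the hunter knows the law of $S$, but not its realization.

**Definition 1.** The *mean speed* of $S$ is $N^{-1}\sum_{n=1}^NE|X_n|$. Let $p_{\rm all}(N,L)$ be the infimum of $P_N(S)$ over rabbits with mean speed at most $L$. Define $p_{\rm rw}(N,L)$ by requiring also that the steps be i.i.d., and $p_{\rm sym}(N,L)$ by requiring that they be i.i.d. and symmetric.

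**Theorem 1.**

(I) For $L\ge1$,
$$p_{\rm sym}(N,L)\asymp\frac1{\min\{L,\log N\}}.$$

(II) For $L\ge1$,
$$p_{\rm rw}(N,L)\asymp\frac1{\min\{L^{3/2},\log N\}}.$$

(III) For $L\ge23$,
$$c\,(\log N)^{-1+e^{-CL}}\le p_{\rm all}(N,L)\le C\,(\log N)^{-1+e^{-cL}}.$$

**Corollary 1.** Let $L_N\ge1$. A capture probability $O(1/\log N)$ at mean speed at most $L_N$ is attainable by symmetric random walks if and only if $L_N=\Omega(\log N)$, and by random walks if and only if $L_N=\Omega((\log N)^{2/3})$. For arbitrary rabbits it is attainable if $L_N\ge C\log\log\log N$, and not if $L_N\le c\log\log\log N$.

The next corollary concerns a step distribution that does not depend on $N$, as in [8].

**Corollary 2.** There is a random walk with
$$P\{X_1=k\}\asymp\frac1{k^2(\log|k|)^{1/3}}\quad(|k|\text{ large}),\qquad P_N(S)\asymp\frac1{\log N}.$$
Every random walk with $P\{|X_1|>k\}=o\big(k^{-1}(\log k)^{-1/3}\big)$ satisfies $P_N(S)\log N\to\infty$.

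**Corollary 3.** Let $L\ge23$. Suppose that the game continues until capture, and that the rabbit may travel a distance at most $LN$ in each successive period of $N$ rounds. The rabbit can guarantee an expected capture time of at least $cN(\log N)^{1-e^{-cL}}$. The hunter can guarantee at most $CN(\log N)^{1-e^{-CL}}$.

The corollaries are proved in Appendix (C).

## 3 Examples

We describe the three rabbits that give the upper bounds. The first two are random walks with
$$P\{X_1=\pm k\}=(2\pm\sigma_j)\,b_j4^{-j}\qquad(2^j\le k<2^{j+1},\ j\ge j_0),$$
and with the remaining mass at $0$. Here $\sigma_j\in\{-1,0,1\}$, and $b_j\le1/8$ is nonincreasing. The $j$th shell has mass $4b_j2^{-j}$. Put
$$n_j=2^j/b_j,\qquad v_j=E[X_1;|X_1|<2^j].$$
Then
$$v_{j+1}-v_j=\sigma_jb_j(3-2^{-j}).\tag{1}$$
To *truncate at $\ell$* is to replace each step of modulus at least $2^\ell$ by $0$. The truncated walk has mean speed at most $8\sum_{j_0\le j<\ell}b_j$.

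**Example 1.** Take $j_0=1$, $b_j=1/8$ and $\sigma_j=0$. This is a symmetric walk with Cauchy tails. Truncated at $\ell$, it has mean speed at most $\ell$.

**Example 2.** Let $A\ge2$ be a power of two, to be fixed in Section 6. Take
$$b_j=A\,2^{-\lfloor\log_8j\rfloor},\qquad j_0=(8A)^3,$$
so that $Aj^{-1/3}\le b_j<2Aj^{-1/3}$. Start with $\sigma_{j_0}=1$. Put $\sigma_j=-1$ if $v_j>1$, put $\sigma_j=1$ if $v_j<-1$, and otherwise put $\sigma_j=\sigma_{j-1}$. By (1), $|v_j|\le2$.

A *sweep* is a maximal interval of indices on which $\sigma_j$ is constant, other than the first such interval. For each $u\in[-1,1]$, every sweep contains an index $j$ with $|v_j-u|\le3b_j$. So the drift of the walk passes each possible speed of the hunter again and again as the scale grows. Truncated at $\ell$, the walk has mean speed at most $24A\ell^{2/3}$.

**Example 3.** A *loop* of length $T$ and cost $k$, where $T$ is a power of $4$, is a random function $\Phi:\{0,\dots,T\}\to\mathbb R$ that always satisfies
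$$\Phi(0)=\Phi(T)=0,\qquad|\Phi|\le10T,\qquad\sum_t|\Phi(t+1)-\Phi(t)|\le10kT.$$
Writing $|\cdot|$ also for Lebesgue measure, we put
$$\rho(\Phi)=\max_y\frac1T\,E\Big|\bigcup_{0\le t<T}\big(\Phi(t)-y_t+[0,1)\big)\Big|\le1.$$

From a loop $\Phi$ of length $T_0$ and cost $k$ we build a loop $\Psi$ of length $T=4^\ell T_0$. The parameters are an integer $1\le D\le\ell/4$ and numbers $\eta,q\in(0,1/2]$. Put $\alpha=10^{-4}$. Let $\xi$ be uniform on $[-1,1]$ with probability $q$, and uniform on $\{-\alpha,\alpha\}$ otherwise. The *blocks of level $h$* are the intervals $[i4^hT_0,(i+1)4^hT_0)$ in $[0,T)$.

Choose $H$ uniformly among the integers in $[\ell/2,\ell]$, and $M_0$ uniformly in $[4,5]$. Give every block of level $H$ the *density* $M_0$. For $H\ge h>H-D$, each block of level $h$ draws its own copy of $\xi$. If its density is $M$, its four quarters receive, in order, the densities
$$M,\qquad M(1+\eta\xi),\qquad M,\qquad M(1-\eta\xi).$$
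Let $m(x)$ be the density of the block of level $H-D$ containing $x$, and let $\Lambda(t)=\int_0^t(m(x)-2)\,dx$. Put $\Psi(T)=0$ and
$$\Psi(iT_0+t)=\Lambda(iT_0)+\Phi_i(t)\qquad(0\le t<T_0,\ 0\le i<4^\ell),$$
where the $\Phi_i$ are copies of $\Phi$. All random choices are independent.

Since $\int_0^Tm=M_0T$, the added variation is at most $\int_0^T|m-2|+|\Lambda(T)|\le10T$. Also $|\Psi|\le5T+10T_0\le10T$. Hence $\Psi$ is a loop of cost $k+1$. The third rabbit is obtained by iterating this construction.

## 4 Upper bounds and Lower bounds

Write $Z_t=S_t-y_t$. Since $X_0$ is uniform,
$$P_N(S)=\max_y\frac1N\,E\,\#\{Z_t \bmod N:0\le t<N\}.\tag{2}$$
For lower bounds we may use a random path $y$ independent of $S$. We always take
$$y_t=\lfloor g(t)+Vt\rfloor.\tag{3}$$
Here $0<\varepsilon\le1$, the random real function $g$ satisfies $|g(t+1)-g(t)|\le1-\varepsilon$, and $V$ is uniform on $[0,\varepsilon]$. The objects $S,g,V$ are independent. A pair $(s,n)$ is a *collision* if $0\le s<s+n<N$ and $Z_s=Z_{s+n}$. A collision implies
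$$\big|S_{s+n}-S_s-(g(s+n)-g(s))-Vn\big|<1.\tag{4}$$

**Proposition 1.**

(a) For $1\le n<N$, the probability of $Z_s\equiv Z_{s+n}\pmod N$ given $S$ and $g$ is at most $2/(\varepsilon n)$.

(b) ([1, 3]) Every rabbit satisfies $P_N(S)\ge c/\log N$.

(c) Let $S$ be a random walk with $E|X_1|\le L$, where $L\ge1$. Let $\mathcal G\subset\{0,\dots,N-1\}$ be determined by $g$, and let $W$ count the collisions with $s,s+n\in\mathcal G$. Then
$$P_N(S)\ge\frac{(E\,\#\mathcal G)^2}{N\,(9NL/\varepsilon+2EW)}.$$

*Proof.* The congruence confines $Vn$ to a set $x+(-1,1)+N\mathbb Z$. This set meets $[0,\varepsilon n]$ in measure at most $2$, which gives (a).

Let $W'$ count the pairs $s<t$ in $\mathcal G$ with $Z_s\equiv Z_t$, and let $R$ be the number of residues in (2). By the Cauchy–Schwarz inequality, $(\#\mathcal G)^2\le R(N+2W')$. A second application gives
$$(E\,\#\mathcal G)^2\le ER\,(N+2EW').$$
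Taking $g=0$, $\varepsilon=1$ and all times in $\mathcal G$, we obtain (b) from (a).

For (c), suppose that $Z_s$ and $Z_{s+n}$ are congruent but different. If $n\le N/2$, then $|S_{s+n}-S_s|\ge N/2$, which has probability at most $2nL/N$. Hence
$$E(W'-W)\le N\Big(\sum_{n\le N/2}\frac2{\varepsilon n}\cdot\frac{2nL}N+\sum_{N/2<n<N}\frac2{\varepsilon n}\Big)\le\frac{4NL}\varepsilon.\qquad\square$$

For a random walk put $r(T)=\max_yT^{-1}E\,\#\{Z_0,\dots,Z_{T-1}\}$. Covering the rounds by intervals of length $T$ gives
$$P_N(S)\le2r(T)\qquad(T\le N).\tag{5}$$

**Proposition 2.** Let $S$ be a random walk and fix a hunter's path $y$. For $0\le s<T$ put
$$h(s)=P\{Z_s\ne Z_t\text{ for all }t<s\},\qquad\Gamma(s)=\sum_{0\le n<T-s}P\{S_n=y_{s+n}-y_s\}.$$
Then $\sum_sh(s)=E\,\#\{Z_0,\dots,Z_{T-1}\}$ and $\sum_sh(s)\Gamma(s)=T$. Moreover, $\sum_{s\in I}h(s)\le|I|\,r(|I|)$ for each interval $I$ of $|I|$ consecutive times.

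*Proof.* The first identity counts values by their first occurrence. For each $t<T$ exactly one $s\le t$ is the first occurrence of $Z_t$, and independence of the increments gives the second identity. A first occurrence in $I$ remains one when earlier times are ignored, which gives the inequality. $\square$

## 5 Multiscale estimates

Let $T$ be a power of two and $y$ a hunter's path. For a dyadic interval $I=[a,b)\subset[0,T)$ with integer endpoints, put
$$u_I=\frac{y_b-y_a}{|I|},\qquad\beta_I=\frac1{|I|}\max_{a\le t\le b}|y_t-y_a-u_I(t-a)|.$$
The slopes $u_I$ of the successively smaller intervals containing a uniform time form a martingale bounded by $1$. The following estimate is classical [5, 10].

**Proposition 3.** $\sum_I\beta_I^2|I|\le12T$.

**Proposition 4.** Let $S$ be the walk of Example 1 or 2, truncated at $\ell^*\le\infty$. There is $j_1$, depending only on $A$, such that
$$P\{S_n=z\}\ge c\,2^{-j}$$
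whenever $j_1\le j\le\ell^*-9$, $n_j\le n<2n_j$, $z\in\mathbb Z$ and $|z-nv_j|\le16\cdot2^j$. The constant $c$ does not depend on $A$.

These two propositions are proved in Appendices (A) and (B).

Now let $S$ be any random walk with $E|X_1|\le L$, where $L\ge1$, and let $0<\varepsilon\le1$. Put
$$\bar v_j=E[X_1;|X_1|\le\varepsilon2^j],\qquad\pi_j=2^{j+1}E\min\{1,X_1^2/(\varepsilon2^j)^2\}.$$
Truncation and Chebyshev's inequality give
$$P\{|S_n-n\bar v_j|\ge\varepsilon2^j\}\le\pi_j\quad(n<2^{j+1}),\qquad\sum_{j\ge0}\pi_j\le8L/\varepsilon.\tag{6}$$
The second bound uses $\sum_j2^j\min\{1,x^2/4^j\}\le4|x|$.

The next proposition supplies a random speed for the hunter that tends to change where the rabbit is likely to be.

**Proposition 5.** For each $J\ge1$ there are numbers $q_j(z)\in[0,1/2]$, for $1\le j\le J$ and $z\in\mathbb Z$, with the following two properties. First,
$$2^{-j}\sum_{2^j\le n<2^{j+1}}P\{|S_n/n-\varepsilon z|\le3\varepsilon\}\le2q_j(z).\tag{7}$$
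Second, consider the Markov chain $\zeta_J=0,\zeta_{J-1},\dots,\zeta_0$ in which $\zeta_{j-1}=\zeta_j\pm1$ with probability $q_j(\zeta_j)/2$ each, and $\zeta_{j-1}=\zeta_j$ otherwise. Its expected number of jumps $\mathcal M$ satisfies $\mathcal M\le C(L/\varepsilon)^{2/3}$.

*Proof.* We choose integers $z_J,\dots,z_1$ in this order. If $j<J$ and $|\varepsilon z_{j+1}-\bar v_j|\le2\varepsilon$, put $z_j=z_{j+1}$. Otherwise put $z_j=\lfloor\bar v_j/\varepsilon\rfloor$ and call $j$ *fresh*. Since $\sum_j|\bar v_{j+1}-\bar v_j|\le L$, at most $1+L/\varepsilon$ indices are fresh.

Let $B_j=\{z:|z-z_j|\le6\}$. Put $q_j=1/2$ on $B_j$, and define $q_j$ by equality in (7) elsewhere. For $z\notin B_j$, the event in (7) implies the event in (6). Each value of $S_n$ is counted for at most seven $z$. Therefore $\sum_{z\notin B_j}q_j(z)\le4\pi_j$. If $\mathcal A$ is the set of pairs $(j,z)$ with $j$ fresh or $z\notin B_j$, it follows that
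$$\sum_{\mathcal A}q_j(z)\le CL/\varepsilon.$$

Let $\mu_j$ be the law of $\zeta_j$, and put $\mathcal M'=\sum_{\mathcal A}q_j(z)\mu_j(z)$. Say that a *visit* starts at $j$ if $\zeta_j\in B_j$, and either $j$ is fresh or $\zeta_{j+1}\notin B_{j+1}$. It lasts until the chain leaves this set or reaches the next fresh index.

The expected number of visits starting at fresh indices is at most $2\mathcal M'$. Every other visit immediately follows a jump from a pair in $\mathcal A$. By optional stopping for $(\zeta-z_j)^2$ minus the number of jumps, a visit contains at most $49$ jumps in conditional expectation. Every jump from outside $\mathcal A$ belongs to a visit. Hence $\mathcal M\le C\mathcal M'$.

Let $\zeta'$ be an independent copy of $\zeta$. As $j$ decreases, $|\zeta_j-\zeta_j'|$ is a submartingale. When both chains are at $z$, its expected increase is at least $2q_j(z)(1-q_j(z))\ge q_j(z)$. Since $E\zeta_0^2=\mathcal M$, we get
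$$\sum_{j,z}q_j(z)\mu_j(z)^2\le E|\zeta_0-\zeta_0'|\le\sqrt{2\mathcal M}.$$
The Cauchy–Schwarz inequality now gives $\mathcal M\le C\mathcal M'\le C(L/\varepsilon)^{1/2}\mathcal M^{1/4}$. $\square$

The last proposition shows what one additional unit of cost buys in Example 3.

**Proposition 6.** Let $\Phi$ be a loop of length $T_0$ and cost $k$, and let $\ell\ge0$ be an integer. There is a loop $\Psi$ of length $4^\ell T_0$ and cost $k+1$ with
$$\rho(\Psi)\le C\rho(\Phi)^{5/6}(\ell+1)^{-1/6}.$$

*Proof.* Write $\rho=\rho(\Phi)$. If $\rho\ell$ is below any given absolute constant, it suffices to concatenate copies of $\Phi$. So we may assume that $\rho\ell$, and hence $\ell$, is large. Use Example 3 with
$$\delta=(\rho\ell)^{-1/6},\qquad D=\lceil\delta\ell\rceil,\qquad\eta=\delta^{-1}\ell^{-1/2},\qquad q=\delta^2.$$
Then $\ell^{-1/2}\le\eta\le\ell^{-1/3}$ and $D\le2\delta\ell\le\ell/4$. Put $\lambda=\delta\rho$ and $\kappa=q/(8\eta)$. Direct calculation gives
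$$\kappa\lambda\le1,\qquad\kappa\lambda^2/4=\rho\eta/32,\qquad1/\delta\le D\eta^2\le2/\delta.\tag{8}$$
It is enough to show that $\rho(\Psi)\le C\delta\rho$.

Fix a hunter's path $y$ and condition on $H$. For a block $I$ of level between $H-D$ and $H$, with left endpoint $a$, put $w_I=2+u_I\in[1,3]$ and
$$F_I=\bigcup_{t\in I\cap\mathbb Z}\big(\Psi(t)-\Lambda(a)-y_t+y_a+[0,1)\big).$$
Let $f(I,M)$ be the expectation of $|F_I|/|I|$ when $I$ has density $M$.

Above level $H-D$, let $I_1,\dots,I_4$ be the quarters of $I$. Let $I'$ be a uniformly chosen quarter and $M'$ its density. The set $F_I$ is a union of translates of the $F_{I_i}$, so
$$f(I,M)\le Ef(I',M').\tag{9}$$

*Step 1: overlap.* Call $(I,M)$ *aligned* if $\beta_I\le\alpha\eta$ and $|M-w_I|\le12\alpha\eta$. Suppose this holds, and put $n=|I|/4$. Then $1/2\le M\le4$.

On $I_1$ and on $I_3$, the function $\Lambda$ differs from its chord, which has slope $M-2$, by at most
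$$\sum_{i\ge1}\eta M(1+\eta)^{i-1}4^{-i}n\le0.4\,\eta Mn.$$
Thus every point of $F_{I_1}$ or $F_{I_3}$ has modulus at most
$$0.4\,\eta Mn+20\alpha\eta n+12T_0\le0.45\,\eta Mn.$$
Here we used $n\ge4^{\ell/4}T_0$ and $\eta\ge\ell^{-1/2}$.

Inside $F_I$, the set $F_{I_3}$ is translated relative to $F_{I_1}$ by $\omega=\eta Mn\xi+\omega_0$. The number $\omega_0$ is deterministic, and $|\omega_0|\le32\alpha\eta n\le0.1\,\eta Mn$. So the law of $\omega$ dominates $\kappa/n$ times Lebesgue measure on $[-0.9\,\eta Mn,0.9\,\eta Mn]$, an interval containing $F_{I_1}-F_{I_3}$.

The first and third quarters both inherit the density $M$. Hence $F_{I_1}$, $F_{I_3}$ and $\omega$ are independent. Since $\int|F\cap(F'+x)|\,dx=|F||F'|$, we obtain
$$E|F_{I_1}\cap(F_{I_3}+\omega)|\ge\kappa nf_1f_3,\qquad f_i=f(I_i,M).$$
As $\kappa\lambda\le1$, we have $\kappa(\lambda^2-f_1f_3)\le(\lambda-f_1)^++(\lambda-f_3)^+$. Subtracting the overlap in (9) and using (8), we find
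$$f(I,M)\le E\max\{f(I',M'),\lambda\}-\rho\eta/32\qquad\text{if }(I,M)\text{ is aligned}.\tag{10}$$

*Step 2: sign changes.* For any $(I,M)$ above level $H-D$, put $x=w_I-M$, $x'=w_{I'}-M'$ and
$$\Delta=(x')^+-x^+-\mathbf 1_{\{x>0\}}(x'-x).$$
Then $\Delta=|x'|$ if exactly one of $x,x'$ is positive, and $\Delta=0$ otherwise. Since $Ex'=x$, we have $E(x')^+=x^++E\Delta$.

Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1=\Delta\,\mathbf 1\{\beta_I\le\alpha\eta,\ |\xi|\le\alpha\}$. Note that $|w_{I'}-w_I|\le8\beta_I$. If $\Delta_1\ne0$, then
$$|x|+|x'|=|x-x'|\le(8+M)\alpha\eta.$$
This forces $M\le4$. Therefore $\Delta_1$ vanishes unless $(I,M)$ is aligned, and always $\Delta_1\le12\alpha\eta\le\eta/32$.

Descend from $(I,M)$ to level $H-D$ through uniformly chosen quarters. Let $e(I,M)$ be the expected sum of the terms $\Delta_2$ along the way. Put $\chi=E\sqrt{M'/M}$, which does not depend on $M$ and satisfies $\chi\le1-c\eta^2$. We claim that at level $H-D+i$,
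$$f(I,M)\le\lambda+\rho\big[(w_I-M)^++\chi^i\sqrt M+e(I,M)\big].\tag{11}$$

For $i=0$ this holds because $f\le\rho$ and $(1-M)^++\sqrt M\ge1$. If it holds for $i-1$, then $E\max\{f(I',M'),\lambda\}$ is at most the right-hand side of (11) plus $\rho E\Delta_1$. In the aligned case, (10) removes this extra term. Otherwise the term is zero and (9) applies. This proves (11).

At level $H$ we have $(w_I-M_0)^+=0$ and $\chi^D\sqrt{M_0}\le Ce^{-c/\delta}\le C\delta$.

*Step 3: the remaining error.* It remains to show that $e(I,M_0)$ has mean at most $C\delta$, on averaging over $H$, $M_0$ and the blocks $I$ of level $H$. Follow the blocks containing a uniform time. Condition on this time, on $H$, and on all copies of $\xi$.

At a given step, $M$ is then a fixed multiple of $M_0$, so its probability density at $x$ is at most $5/x$. Also $M'=\theta M$ with $\theta$ fixed and $|\theta-1|\le\eta$. The term $\Delta$ vanishes unless $M$ lies between $w_I$ and $w_{I'}/\theta$. This is a subinterval of $[1/2,6]$ of length at most $C(\beta_I+\eta)$, and on it $\Delta\le C(\beta_I+\eta)$.

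So the conditional mean of $\Delta$ is at most $C(\beta_I+\eta)^2$. Since $\Delta_2\neq0$ requires $\beta_I>\alpha\eta$ or $|\xi|>\alpha$, at each level used we have
$$E\Delta_2\le C\big(E\beta_I^2+q\eta^2\big).$$
By Proposition 3, the sum of $E\beta_I^2$ over all levels is at most $12$. A given level lies in $(H-D,H]$ with probability at most $2D/\ell$. The mean error is therefore at most $C(D/\ell+qD\eta^2)\le C\delta$. Summing (11) over the blocks of level $H$ completes the proof. $\square$

## 6 Proof of Theorem 1

By Proposition 1(b), the lower bounds in (I) and (II) reduce to $P_N(S)\ge c/L$ and $P_N(S)\ge cL^{-3/2}$. For the upper bounds in (I) and (II) we may assume that $L$ and $N$ are large, since $P_N(S)\le1$.

**Proof of (I).** Let $S$ be symmetric, so that $\bar v_j=0$. Use (3) with $g(t)=t/2$ and $\varepsilon=1/4$, and put all times in $\mathcal G$. By (4), a collision with $n\ge4$ requires $S_{s+n}-S_s\ge n/4$. Proposition 1(a) and (6) give
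$$EW\le N\Big(3+8\sum_j\pi_j\Big)\le CNL.$$
Proposition 1(c) then gives $P_N(S)\ge c/L$.

For the upper bound, truncate Example 1 at $\ell=\lfloor\min\{L,\log_2N\}\rfloor$ and put $T=2^\ell$. By Proposition 4, $\Gamma(s)\ge c\ell$ for every hunter's path and every $s<T/2$. Proposition 2 gives $r(T/2)\le C/\ell$, and (5) applies.

**Lower bound in (II).** Let $T=2^J\in(N/2,N]$. Apply Proposition 5 with $\varepsilon=\varepsilon_1L^{-1/2}$. Then $\varepsilon^2\mathcal M\le C\varepsilon_1^{4/3}$. Fix the absolute constant $\varepsilon_1\le1/4$ so that $\varepsilon^2\mathcal M\le1/8$.

We construct random functions $g_J=0,g_{J-1},\dots,g_0=g$, all zero outside $[0,T]$. On each dyadic interval $I\subset[0,T)$ of length $2^j$, the function $g_j$ is affine, with slope $\varepsilon z$ for some integer $z$. If $|\varepsilon z|<1/2$, we *bend* $I$ with probability $q_j(z)$. This means adding $\varepsilon\,{\rm dist}(t,\partial I)$ on $I$. Doing so independently for all such $I$ gives $g_{j-1}$. All slopes have modulus at most $1/2+\varepsilon\le1-\varepsilon$, so (3) defines a hunter's path.

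For a uniform time $s<T$, the slopes of the intervals containing $s$ have the law of $\varepsilon\zeta$, stopped when its modulus reaches $1/2$. Let $\mathcal G$ be the set of times $s<T$ for which this never happens. By Doob's inequality,
$$E\,\#\mathcal G\ge T(1-4\varepsilon^2\mathcal M)\ge T/2.$$
Also $E\sum_{I\text{ bent}}|I|\le T\mathcal M$.

There are at most $T/\varepsilon$ collisions in $\mathcal G$ with $n<1/\varepsilon$. For the others, let $2^j\le n<2^{j+1}$ and consider two cases.

First suppose that $g_j$ is not affine on $[s,s+n]$. Then $(s,s+n)$ contains an endpoint or the midpoint of a bent interval $I$ with $|I|>n$. For given $I$ and $n$ there are at most $3n$ such $s$. By Proposition 1(a), the interval $I$ accounts for at most $6|I|/\varepsilon$ collisions in expectation over $V$. The total is at most $6T\mathcal M/\varepsilon$.

Next suppose that $g_j$ is affine on $[s,s+n]$, with slope $\varepsilon z$. Since $0\le g-g_j\le\varepsilon2^j$, (4) implies
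$$|S_{s+n}-S_s-\varepsilon zn|\le3\varepsilon n.$$
By Proposition 1(a) and (7), given $g$, the expected number of these collisions for fixed $s$ and $j$ is at most $4q_j(z)/\varepsilon$. Summing over $j$ and $s\in\mathcal G$ and taking expectations gives at most $4T\mathcal M/\varepsilon$.

Thus $EW\le T(1+10\mathcal M)/\varepsilon\le CNL^{3/2}$. Proposition 1(c) yields $P_N(S)\ge cL^{-3/2}$.

**Upper bound in (II).** Consider Example 2, truncated at $\ell^*\le\infty$. We show that, for a suitable absolute constant $A$,
$$r(2^\ell)\le C/\ell\qquad\text{for every power of two }\ell\le\ell^*.\tag{12}$$

Let $\ell$ be large in terms of $A$, and put $T=2^\ell$ and $\gamma=A\ell^{-1/3}$. On $[\ell/2,3\ell/4]$ we have $\gamma\le b_j\le3\gamma$. By (1), the number $m$ of sweeps contained in this range is at least $\gamma\ell/10$.

Fix a hunter's path. For $s<T$, let $I_j(s)$ be the dyadic interval of length $An_j$ containing $s$. These lengths are strictly increasing powers of two, and in our range they are at most $T$. For each of the $m$ sweeps $[j',j'']$, let $j=j(s)$ be its first index with $|v_j-u_{I_{j''}(s)}|\le3b_j$. Call the sweep *bad for $s$* if one of the following holds:

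1. $|u_{I_j(s)}-u_{I_{j''}(s)}|>b_j$;
2. $\beta_{I_j(s)}>b_j/A$;
3. $s$ is among the last $2n_j$ times of $I_j(s)$.

Let $s$ be uniform. The index $j(s)$ is determined by $I_{j''}(s)$. By orthogonality of martingale increments, the mean squares of the differences in condition 1 sum to at most $1$ over the sweeps. By Proposition 3, the mean squares of the numbers $\beta_{I_j(s)}$ sum to at most $12$. Condition 3 has probability $2/A$. Since $m\gamma^2\ge A^3/10$, the expected number of bad sweeps is at most
$$\frac{1+12A^2}{\gamma^2}+\frac{2m}A\le\frac{Cm}A.$$

Fix $A$ so that this is at most $m/8$. Let $\mathcal B$ be the set of times for which at least half of the sweeps are bad. Then $\#\mathcal B\le T/4$, and $\mathcal B$ is a union of dyadic intervals of length $2^{\ell/2}$.

If a sweep is not bad for $s$ and $n_j\le n<2n_j$, then $s+n\in I_j(s)$ and
$$|y_{s+n}-y_s-nv_j|\le2b_jn_j+4b_jn\le10\cdot2^j.$$
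By Proposition 4, this sweep contributes at least $cn_j2^{-j}\ge c/\gamma$ to $\Gamma(s)$. The ranges $[n_j,2n_j)$ are disjoint, so $\Gamma(s)\ge c\ell$ for $s\notin\mathcal B$.

We apply the second identity of Proposition 2 outside $\mathcal B$, and its inequality to the intervals forming $\mathcal B$. This gives
$$r(2^\ell)\le\frac C\ell+\frac14\,r(2^{\ell/2}).$$
Multiplying by $\ell$ and iterating proves (12).

Finally, take for $\ell=\ell^*$ the largest power of two not exceeding $\min\{(L/(24A))^{3/2},\log_2N\}$. The mean speed is at most $L$, and (5) gives the required bound.

**Lower bound in (III).** We use Bishop's inequality [4]. If $(\xi_n)$ is stationary and integrable and $a<b$, then the expected number of upcrossings of $[a,b]$ by the averages $(\xi_1+\dots+\xi_n)/n$ is at most $(E|\xi_1|+|a|)/(b-a)$.

Put $J=\lceil\log_{16}N\rceil$. For $0\le j<J$, *level $j$* is the set of integers in $[16^j,16^{j+1})$. Let $K=\lceil C_1L\rceil$, where $C_1$ is a large absolute constant.

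*The hunter.* He chooses $m$ uniformly in $\{0,\dots,K\}$. He then chooses, uniformly and independently, $m$ levels, speeds $a_0,\dots,a_m\in\{-\frac12,0,\frac12\}$, and a shift $\tau\in\{0,\dots,16^J-1\}$. If two chosen levels coincide, he takes $g=0$. Otherwise he orders them as $j_1>\dots>j_m$.

Let $d_j(t)$ be the coefficient of $16^j$ in the base $16$ expansion of $t$. Put $\psi(0)=1$ and $\psi(d)=-1/15$ for $d\ne0$. Define
$$\varphi(t)=a_0+\sum_{i=1}^m(a_i-a_{i-1})\,\psi(d_{j_i}(t))\prod_{k<i}\mathbf 1\{d_{j_k}(t)=0\},\qquad g(t)=\sum_{0\le x<t}\varphi(x+\tau).$$
Since $|\varphi|\le\frac12+\frac1{15}$, he may use (3) with $\varepsilon=1/10$.

Call $s$ *well placed* if the digits of $s+\tau$ in positions $j_i$ and $j_i-1$ vanish for all $i$, ignoring position $-1$. Given the levels, this has probability at least $16^{-2m}$.

Suppose that $s$ is well placed and that $n$ lies in a level $j\ge1$ with $j_{i+1}+3\le j\le j_i-3$. Here we read $j_0$ as $+\infty$ and $j_{m+1}$ as $-\infty$. The digits in positions $j_1,\dots,j_i$ then vanish throughout $[s+\tau,s+\tau+n)$. For $k>i$, the sum of the $k$th term of $\varphi$ over any interval has modulus at most $16^{j_k}$. Hence $|g(s+n)-g(s)-a_in|\le n/100$. By (4), a collision $(s,n)$ then implies
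$$\Big|\frac{S_{s+n}-S_s}n-a_i\Big|\le\frac15.\tag{13}$$

*The rabbit.* With probability at least $1/2$ we have $\sum_{n\le N}|X_n|\le2LN$. Fix such a realization and extend $X_1,\dots,X_N$ periodically. Given $s$, say that $n$ has *colour* $a\in\{-\frac12,0,\frac12\}$ if $|(S_{s+n}-S_s)/n-a|\le1/5$.

For uniform $s<N$, the sequence $(X_{s+n})_n$ is stationary. Each change of colour, ignoring uncoloured $n$, crosses $[0.22,0.28]$ or $[-0.28,-0.22]$. By Bishop's inequality, the mean number of changes is at most $CL$. If $C_1$ is large, at least $N/2$ times $s$ therefore have fewer than $K$ changes.

For such an $s$, split the positive integers into at most $K$ intervals, each containing at most one colour. Discard the levels that meet two of these intervals; there are at most $K$ of them. Group the other levels according to the interval containing them. This gives at most $K$ *runs* of consecutive levels. Let their sizes be $\delta_1J\ge\delta_2J\ge\cdots$, continued by zeros. Put
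$$Q=J^{2^{-K}},\qquad\theta_i=Q^{-2^{i-1}}.$$
Then
$$\theta_1\cdots\theta_m=Q\,\theta_{m+1},\qquad\theta_{m+1}J\ge1\qquad(0\le m\le K).$$
The *type* of $s$ is the least $m\ge0$ with $\delta_{m+1}<\theta_{m+1}$, and its $m$ longest runs are called *long*. The type is at most $K$. Fix a type $m$ shared by at least $N/(2K+2)$ times.

*The estimate.* For $s$ of this type, let $\mathcal E_s$ be the event that:

- the hunter chooses this $m$, and one level in each long run;
- each $a_i$ differs from the colours of the at most two long runs containing $j_i$ or $j_{i+1}$;
- $s$ is well placed.

Three speeds are available, so the second requirement can always be met. Thus
$$P(\mathcal E_s)\ge\frac{\theta_1\cdots\theta_m}{K+1}\,3^{-m-1}16^{-2m}\ge C^{-K}Q\,\theta_{m+1}.$$

On $\mathcal E_s$, (13) shows that a collision $(s,n)$ can occur only in level $0$, in a level within distance $2$ of some $j_i$, in a discarded level, or in a run that is not long. These are at most $8K\theta_{m+1}J$ levels. By Proposition 1(a), each contributes at most $C$ collisions in expectation over $V$.

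Put $G=CK\theta_{m+1}J$ with $C$ large. Given $\mathcal E_s$, with probability at least $1/2$ the value $Z_s$ is taken at most $G$ times in $[s,N)$. Each value has at most $G$ occurrences $s$ with this property. Consequently
$$E\,\#\{Z_t:t<N\}\ge\frac1G\cdot\frac N{2K+2}\cdot\frac{C^{-K}Q\,\theta_{m+1}}2\ge C^{-K}\frac{NQ}J.$$

All the $Z_t$ lie in an interval of length $(2L+1)N$. Reduction modulo $N$ therefore loses a factor of at most $2L+2$. By (2), $P_N(S)\ge C^{-K}J^{-1+2^{-K}}$. Proposition 1(b) also gives $P_N(S)\ge c/J$. The geometric mean of these bounds, with weights $1/K$ and $1-1/K$, is at least $cJ^{-1+4^{-K}}$. This proves the lower bound.

**Upper bound in (III).** We may assume $N\ge4$. Put $J=\lfloor\log_4N\rfloor$ and $k=\lfloor(L-3)/20\rfloor\ge L/43$. Let $\Phi^{(k+1)}=0$ be the loop of length $1$ and cost $0$. For $i=k,\dots,1$, obtain $\Phi^{(i)}$ from $\Phi^{(i+1)}$ by Proposition 6 with $\ell=\lfloor2^{-i}J\rfloor$. The numbers $Q_i=J\rho(\Phi^{(i)})$ satisfy
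$$Q_{k+1}=J,\qquad Q_i\le C2^{i/6}Q_{i+1}^{5/6}.$$
Since $\sum_ii(5/6)^i<\infty$, it follows that $Q_1\le CJ^{(5/6)^k}$.

The loop $\Phi^{(1)}$ has length at most $N$. Extend it periodically and put $S_t=\lfloor\Phi^{(1)}(t)\rfloor$. Every realization satisfies
$$\sum_{n=1}^N|X_n|\le2(10k+1)N\le(L-1)N.\tag{14}$$
If real numbers $x_t$ have $d$ distinct integer parts, then $\big|\bigcup_t(x_t+[0,1))\big|\ge d/2$, as one sees by keeping the integer parts of one parity. Hence (2) gives
$$P_N(S)\le4\rho(\Phi^{(1)})\le CJ^{-1+(5/6)^k}.$$
This proves (III), and with it Theorem 1. $\square$

## 7 Conclusion and Future works

The symmetric Cauchy-type rabbits of [1, 3, 8] attain the optimal order of capture probability, but they travel much further than necessary. Dropping symmetry reduces the required mean speed from order $\log N$ to $(\log N)^{2/3}$. Dropping the requirement of i.i.d. steps reduces it to $\log\log\log N$. Each of these orders is best possible in its class.

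Our two bounds in Theorem 1(III) have different constants in the exponent. For fixed $L$, we do not know whether $\log p_{\rm all}(N,L)/\log\log N$ converges, or what its limit would be. It also remains to find the infimum of the speeds $L$ for which $p_{\rm all}(N,L)\to0$.

## Appendix

**(A) Proof of Proposition 3.** For a dyadic interval $K$ with $|K|\ge2$, let its halves have slopes $u_K\pm d_K$. Orthogonality gives $\sum_Kd_K^2|K|\le T$. On $I$, the difference between $y$ and its chord is a sum of tent functions of heights $|d_K||K|/2$, one for each $K\subset I$. Tents of the same width have disjoint interiors. Therefore
$$\beta_I|I|^{1/2}\le\sum_{k\ge0}2^{-k/2}\Big(\sum_{K\subset I,\ |K|=2^{-k}|I|}d_K^2|K|\Big)^{1/2}.$$
Minkowski's inequality gives $\sum_I\beta_I^2|I|\le(1-2^{-1/2})^{-2}T\le12T$. $\square$

**(B) Proof of Proposition 4.** Call a step *large* if its modulus is at least $2^j$. For $j$ large we have $\sum_{j_0\le i<j}b_i2^i\le4b_j2^j$ and $b_{j+8}\ge b_j/2$. Hence
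$$p:=P\{X_1\text{ is large}\}\le8/n_j\le1/2,\qquad E[X_1^2;|X_1|<2^j]\le64\,b_j2^j.$$

Fix two of the $n$ steps. With probability $(1-p)^{n-2}\ge c$, none of the others is large. Given this, their sum $U$ has variance at most $256\cdot4^j$. Its mean is $(n-2)v_j/(1-p)$, which is within $64$ of $nv_j$. By Chebyshev's inequality, $|z-U|\le2^{j+6}$ with conditional probability at least $3/4$.

In that case, for each $k\in[2^{j+7},2^{j+8})$, both $k$ and $z-U-k$ have modulus in $[2^j,2^{j+9})$. Each is taken by a step with probability at least $cb_j4^{-j}$. Different choices of the two large steps give disjoint events, so
$$P\{S_n=z\}\ge c\binom n2\,2^j\,(b_j4^{-j})^2\ge c\,2^{-j}.\qquad\square$$

**(C) Proofs of the corollaries.** Corollary 1 follows from Theorem 1 and the identity $(\log N)^{e^{-aL}}=\exp(e^{-aL}\log\log N)$. For $L_N<23$, use that $p_{\rm all}$ is nonincreasing in $L$.

For the first part of Corollary 2, take Example 2 without truncation and apply (12), (5) and Proposition 1(b). For the second part, replace each step by a residue modulo $N$ of least modulus. This does not change $P_N(S)$. The new mean speed is at most $E\min\{|X_1|,N\}=o((\log N)^{2/3})$, so Theorem 1(II) applies.

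For Corollary 3, let $p_-$ and $p_+$ be the lower and upper bounds in Theorem 1(III). In each period the rabbit jumps to a new uniform vertex and plays an independent copy of the strategy satisfying (14). This respects the distance limit. Against any hunter's path, the periods are independent trials with success probability at most $p_+$. Moreover, each single round gives a meeting with probability $1/N$. Thus the expected capture time is at least $\max\{N(1/p_+-1),cN\}\ge cN/p_+$.

The hunter uses every other period to walk to a new uniform vertex. In the following period he plays one of two strategies from that vertex, with equal probabilities: the one in Proposition 1(b), or the one in the lower bound of (III). Neither depends on the rabbit, and their estimates hold for each fixed rabbit path obeying the limit. Each attempt therefore succeeds with probability at least $cp_-$, independently of the others given that path. The expected capture time is at most $CN/p_-$. $\square$
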